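# The Log-Log Gain of Adaptive Sampling in High-Dimensional Sparse Fourier Recovery at High Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale algorithm of Choi, Christlieb and Wang uses $\Theta(sd\log N)$ samples with Gaussian noise to find $s$ Fourier modes of bandwidth $N$ in $d$ dimensions. We ask how far this number can be reduced when $d$ exceeds $s$. Consider random frequencies and coefficients of modulus one, with signal-to-noise ratio $\rho=s/\sigma^2$ per sample. Suppose that $\rho\to\infty$, $s\ge\log^4\rho$ and $d\ge s\log^5(\rho d\log N)$. We prove that the optimal number of samples, placed anywhere on the torus, is
$$\frac{sd\log N}{\log\rho+(1+o(1))\log\log\rho}.$$
For nonadaptive sampling the denominator is at most $\log\rho+O(1)$, so adaptive sampling passes the nonadaptive Shannon limit in this regime. The upper bound comes from a multiscale algorithm that makes modes collide on purpose. It runs in polynomial time in exact arithmetic and works for every linearly independent set of frequencies.

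## 1 Introduction

Sparse Fourier algorithms reconstruct a function with $s$ energetic modes, out of $n=N^d$ possible ones, from far fewer than $n$ samples. When the samples are noisy, each carries a limited amount of information. The sampling complexity then depends on how much of this information an algorithm can collect.

For arbitrary signals and the $\ell_2/\ell_2$ guarantee, $O(s\log n)$ samples suffice in fixed dimension [8]. In any dimension $O(s\log s\log n)$ samples suffice [11], and for side lengths that are powers of two this was recently achieved in time polynomial in $s\log n$ [2]. The Shannon–Hartley formula underlies the lower bounds $\Omega(s\log(n/s))$ for nonadaptive measurements [13] and $\Omega(s\log(n/s)/\log\log n)$ for adaptive Fourier samples [7]. Adaptive Fourier sampling is known to help for block-sparse signals [1]. For exactly sparse functions in Gaussian noise, Choi, Christlieb and Wang [4] combined partial unwrapping [3] with the multiscale method of [5]. Their algorithm has average-case sampling complexity $\Theta(sd\log N)$ when the signal-to-noise ratio $\rho$ is at least a constant and a certain worst case is excluded. None of these results determines a leading constant.

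In this paper we study the model of [4]. The frequencies contain about $sd\log N$ nats, so we call $sd\log N/m$ the *rate* of an algorithm that takes $m$ samples. Assume that
$$\rho\ge\rho_0,\qquad s\ge\log^4\rho,\qquad d\ge s\log^5(\rho d\log N),\tag{1.1}$$
where $\rho_0$ is a large absolute constant. For random signals with coefficients of modulus one, we show that the best adaptive rate $R_{\rm ad}$ and the best nonadaptive rate $R_{\rm na}$ satisfy
$$\log\rho+\log\log\rho-\log\log\log\rho-C\ \le\ R_{\rm ad}\ \le\ \log\rho+\log\log\rho+C,\qquad R_{\rm na}\le\log\rho+C.\tag{1.2}$$
Thus, under (1.1) and for a fixed noise level, the bound of [4] can be improved by a factor of order $\log s$ and no more, and the optimal rate is known to two terms. We know of no earlier separation between adaptive and nonadaptive sampling in this model.

The term $\log\log\rho$ has a counterpart in information theory. Sparse recovery can be viewed as a multiple-access channel with one sender per mode [9], and adaptive sampling corresponds to feedback. Extending [14, 12], Kramer [10] showed that feedback raises the sum rate of many Gaussian senders by a doubly logarithmic term. His code is optimal for symmetric channels [15]. Our lower bound is a short version, for constant error probability, of the cut-set argument that Thomas [16] used for this channel.

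The main contribution is the algorithm. In Kramer's code each sender transmits a multiple of its current estimation error. A Fourier mode cannot do this, because its modulus is fixed and all modes are evaluated at the same point. We borrow his idea of cycling through the rows of a DFT matrix while the errors are magnified. The high dimension lets us set the phases of all modes independently, and the errors then enter through a nonlinear phase modulation. We control the nonlinearity by ordering the DFT rows along the powers of a primitive root.

Section 2 fixes the model and Section 3 proves the lower bounds. Section 4 gives a multiscale method for colliding modes. Section 5 builds the algorithm from it, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and Review

Logarithms are natural unless a base is shown, all implied constants are absolute, and $e(t)=e^{2\pi it}$. Let $N\ge2$ be an integer and let
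$$f(\mathbf x)=\sum_{j=1}^s a_j\,e(\mathbf w_j\cdot\mathbf x),\qquad \mathbf w_j\in[-N/2,N/2)^d\cap\mathbb Z^d,\qquad 1\le|a_j|\le A.$$
The lower bound $a_{\min}$ of [4] is thus normalized to $1$. In a *random signal*, the $\mathbf w_j$ are uniform in the box, the $a_j$ are uniform on the unit circle, and all are independent. These are the test signals of [4].

For a prime $p$ and $h:\mathbb F_p\to\mathbb C$ we put
$$\mathcal F(h)[\gamma]=\frac1p\sum_{\iota\in\mathbb F_p}h(\iota)\,e(-\iota\gamma/p).$$
Then $\mathcal F(hh')=\mathcal F(h)*\mathcal F(h')$, where the convolution is a plain sum, and $\|\mathcal F(h)\|_\infty\le\|h\|_\infty\le\|\mathcal F(h)\|_1$.

The algorithm of [4] takes equispaced samples on a line, and uses a DFT to isolate the modes in separate bins. It then moves the line by geometrically growing shifts. At each scale it reads the phase of every isolated mode and corrects the estimate of its frequency.

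### 2.2 Noise Model

A sample at $\mathbf x\in\mathbb R^d/\mathbb Z^d$ returns $f(\mathbf x)+z$, where $z$ is a circular complex Gaussian of variance $\sigma^2$, drawn independently for each sample. Thus $\mathbb P(|z|>t)=e^{-t^2/\sigma^2}$. An algorithm is *adaptive* if its sample points may depend on earlier values, and *nonadaptive* otherwise. Both kinds may be randomized, and both know $s,d,N,\sigma$ and $A$. Sample points are placed exactly, and runtime counts exact real operations, including elementary functions and rounding. We write
$$\rho=s/\sigma^2,\qquad H=\log\rho,\qquad L=d\log N,\qquad \ell=\log(\rho L).$$

## 3 Lower Bounds

At a fixed point, a random signal has $\mathbb E|f(\mathbf x)|^2=s$. An adaptive algorithm may find points where $|f|^2$ is as large as $s^2$. However, such a large value can be predicted from a small random subset of the modes, and this limits its usefulness.

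**Theorem 1.** *Suppose that an algorithm takes $m$ samples of a random signal and returns a list of $s$ vectors which, with probability at least $1/2$, contains every $\mathbf w_j$. Then for every integer $1\le k<s$,*
$$m\ge\frac{(s-k)(L-\log s)-\log4}{\log(1+\rho s/k)+4}.\tag{3.1}$$
*If the algorithm is nonadaptive, then*
$$m\ge\frac{s(L-\log s)-\log 4}{\log(1+\rho)+4}.\tag{3.2}$$

*Proof.* By fixing its random choices, we may assume that the algorithm is deterministic. Let $\mathbf x_t$ and $y_t$ be its $t$-th point and value. Let $S$ be a uniformly random $k$-subset of $\{1,\dots,s\}$, independent of everything else, and put
$$\mu_t=\frac sk\sum_{j\in S}a_j\,e(\mathbf w_j\cdot\mathbf x_t).$$
The signal and the noise determine $\mathbf x_t$. Given them, $\mu_t$ is the usual unbiased estimate, by sampling without replacement, of a sum of $s$ numbers of modulus one. Its variance is at most $s^2/k$. Hence
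$$\mathbb E|y_t-\mu_t|^2\le V:=\sigma^2+s^2/k.$$

Let $\mathbb P$ be the joint law of $S$, the signal and $(y_t)$. Let $\mathbb Q$ be the law in which each $y_t$ is drawn instead from the complex Gaussian with mean $\mu_t$ and variance $V$. Then
$$\log\frac{d\mathbb P}{d\mathbb Q}=m\log\frac V{\sigma^2}+\sum_t\frac{|y_t-\mu_t|^2}{V}-\sum_t\frac{|y_t-f(\mathbf x_t)|^2}{\sigma^2}.$$
By Markov's inequality for the first sum, this is at most $I:=m(\log(V/\sigma^2)+4)$ with $\mathbb P$-probability at least $3/4$. Therefore $1/4\le e^I\,\mathbb Q(\text{success})$.

Under $\mathbb Q$ and given $S$, the output is independent of $(\mathbf w_j)_{j\notin S}$. So $\mathbb Q(\text{success})\le(s/N^d)^{s-k}$, and (3.1) follows.

For a nonadaptive algorithm the points are fixed and $\mathbb E|y_t|^2=\sigma^2+s$. The same argument with $S=\emptyset$, $\mu_t=0$ and $V=\sigma^2+s$ gives (3.2). ∎

**Corollary 1.** *If $s\ge2$ and $N^d\ge16s^2$, then $m=\Omega(sL/\log(2+\rho))$. Under (1.1), $m\ge sL/(H+\log H+O(1))$, and $m\ge sL/(H+O(1))$ if the algorithm is nonadaptive.*

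*Proof.* For the first claim take $k=\lfloor s/2\rfloor$, so that the numerator of (3.1) is at least $sL/4$. Under (1.1) take $k=\lceil s/H\rceil$. The numerators of (3.1) and (3.2) are then both $sL(1-O(1/H))$. ∎

In particular, under the first pair of hypotheses, the order $sd\log N$ cannot be improved when $\rho$ is bounded.

## 4 Multiscale Method for Colliding Modes

This section is deterministic and concerns a single bin holding $p$ modes, where $p$ is an odd prime. Their phases form an unknown function $v:\mathbb F_p\to\mathbb R$, and their moduli form a known function $b:\mathbb F_p\to[1,1+p^{-2}]$.

A *probe* is specified by a positive integer $\lambda$, a function $c:\mathbb F_p\to\mathbb R$ and an element $\gamma\in\mathbb F_p$. It returns
$$F_{\lambda,c,\gamma}(v)+\zeta,\qquad\text{where}\quad F_{\lambda,c,\gamma}(v)=\mathcal F\big(b\,e^{i\lambda(v-c)}\big)[\gamma]$$
and $\zeta$ is an error. Probes depend only on $v$ modulo $2\pi$.

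In Section 5 a probe will cost one sample per bin. Its error will be of size about $(\rho p)^{-1/2}$, whereas an isolated mode is read with error about $\rho^{-1/2}$ from one sample per mode. We will take $p\asymp\log\rho$, and this factor $p$ is the source of the gain.

### 4.1 Description of Phase Estimation

Let $g=(p-1)/2$, $g'=\lceil g/2\rceil$ and $2\le\beta\le5$. Let $r$ be a primitive root modulo $p$. For $t\ge0$ put
$$\gamma_t=r^t,\qquad \nu_t=\lceil\beta^t\rceil,\qquad\lambda_t=p\nu_t.$$
Since $r^g=-1$, any $g$ consecutive $\gamma_t$ and their negatives cover $\mathbb F_p\setminus\{0\}$ exactly once. Also,
$$\lambda_t/\lambda_{t'}\le2\beta^{t-t'}\quad\text{for all }t,t'\ge0.\tag{4.1}$$
We fix
$$\varepsilon=1/400,\qquad\kappa=\varepsilon/64,\qquad\delta=\kappa\beta^{-g},$$
and assume that $p$ is large and that every probe has $|\zeta|\le\delta$.

We begin with two steps of the ordinary multiscale method. First we probe all $\gamma$ with $\lambda=1$ and $c=0$. Fourier inversion gives $be^{iv}$ with error at most $p\delta$ in each entry. Taking arguments gives $c'$ with $\|v-c'\|_\infty\le2p\delta$, for a representative of $v$ modulo $2\pi$ that we now fix.

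Next we probe all $\gamma$ with $\lambda=\lfloor1/(p\delta)\rfloor$ and $c=c'$. Since $|\lambda(v-c')|\le2$, the principal arguments give $\lambda(v-c')$ with error at most $2p\delta$. We obtain $c_0$ with
$$\|v-c_0\|_\infty\le4p^2\delta^2.\tag{4.2}$$

From here on the scale grows after every Fourier coefficient. Put $c_1=\dots=c_{g-1}=c_0$. At step $t=0,1,2,\dots$ we make the probe $(\lambda_t,c_t,\gamma_t)$, with result $Y_t$. If $g'$ divides $t$, we also make the probe $(\nu_t,c_t,0)$, with result $Y'_t$. For $n\ge g$ the real function $c_n$ is defined by
$$\mathcal F(c_n)[\gamma_t]=\mathcal F(c_{n-1})[\gamma_t]+\frac{Y_t-F_{\lambda_t,c_t,\gamma_t}(c_{n-1})}{i\lambda_t},\qquad n-g\le t<n,\tag{4.3}$$
by the conjugate values at $-\gamma_t$, and by
$$\mathcal F(c_n)[0]=\mathcal F(c_{n-1})[0]+\operatorname{Re}\frac{Y'_t-F_{\nu_t,c_t,0}(c_{n-1})}{i\nu_t},\tag{4.4}$$
where in (4.4) $t$ is the largest multiple of $g'$ less than $n$.

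The mean is treated separately, and at a smaller scale, because an error in the mean rotates all probes at once.

### 4.2 Analysis of the Method

**Theorem 2.** *There is an absolute constant $p_0$ with the following property. If $p\ge p_0$, $2\le\beta\le5$, and all probes made before step $n$ have $|\zeta|\le\kappa\beta^{-g}$, then $\|v-c_n\|_\infty\le\beta^{-n}$. In particular, at most $p^2+7p$ such probes determine $v$ modulo $2\pi$ to within $\beta^{-p^2}$.*

*Proof.* Put $\theta_t=\lambda_t(v-c_t)$. We follow the spectrum of $\theta_t$ after dilation by $\gamma_t$. Define
$$k_n(\gamma)=\max_{0\le t<n}\big|\mathcal F(\theta_t)[\gamma_t\gamma]\big|,\qquad\|k\|_*=p\,k(0)+\sum_{\gamma\ne0}k(\gamma).$$
We claim that $\|k_n\|_*\le\varepsilon$ for all $n\ge g$. The claim gives $\|\theta_t\|_\infty\le\varepsilon$, and hence the error bound. The number of probes needed for $c_{p^2}$ is $2p+p^2+\lceil p^2/g'\rceil\le p^2+7p$.

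By (4.2), $\|\theta_t\|_\infty\le8p^3\beta^g\delta^2\le p^32^{-g}$ for $t<g$. So $\|k_g\|_*\le\varepsilon/2$ for large $p$.

Suppose now that $k=k_{n^*}$ satisfies $\|k\|_*\le\varepsilon$. We construct one function $K$ with $\|K\|_*\le\varepsilon/2$ such that
$$\big|\mathcal F(\theta_n)[\gamma_n\gamma]\big|\le K(\gamma)\qquad\text{for all }\gamma\text{ and all }g\le n\le n^*.\tag{4.5}$$
Then $k_{n^*+1}\le k_g+K$, which completes the induction.

*Nonzero coefficients.* Fix such an $n$, and let $t=n-u$ with $1\le u\le g$. Put $\mu=\lambda_t/\lambda_{n-1}$, so that $\mu\le2^{2-u}$ by (4.1). We have $\lambda_t(c_{n-1}-c_t)=\theta_t-\mu\theta_{n-1}$ and
$$b\,e^{i\theta_t}\big(1-e^{-i\mu\theta_{n-1}}\big)=i\mu\,\theta_{n-1}e^{i\theta_t}+\Delta,\qquad\|\Delta\|_\infty\le\frac{\mu\varepsilon}{p^2}+\frac{\mu^2\varepsilon^2}2.$$
Substitution in (4.3) gives
$$\mathcal F(v-c_n)[\gamma_t]=-\frac{\mathcal F\big(\theta_{n-1}(e^{i\theta_t}-1)\big)[\gamma_t]}{\lambda_{n-1}}-\frac{\mathcal F(\Delta)[\gamma_t]+\zeta}{i\lambda_t}.\tag{4.6}$$

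Let $E=\sum_{q\ge1}k^{*q}/q!$, where $k^{*q}$ is the $q$-fold convolution. Then $\|E\|_1\le e^\varepsilon-1\le2\varepsilon$. Multiplication by $\gamma_t$ is an automorphism of the additive group of $\mathbb F_p$, so the power series of the exponential gives
$$\big|\mathcal F(e^{i\theta_t}-1)[\gamma_t\gamma]\big|\le E(\gamma).$$
Since $\gamma_{n-1}/\gamma_t=r^{u-1}$, it follows that
$$\Big|\mathcal F\big(\theta_{n-1}(e^{i\theta_t}-1)\big)[\gamma_t]\Big|\le\Sigma_u:=\sum_{\eta\in\mathbb F_p}k(\eta)\,E(1-r^{u-1}\eta).$$
Multiply (4.6) by $\lambda_n$, and use $\lambda_n/\lambda_{n-1}\le10$ and $\lambda_n/\lambda_t\le2\beta^u$. As $\theta_n$ is real, (4.5) holds at $\gamma=\pm r^{-u}$ with
$$K(\pm r^{-u}):=10\Big(\Sigma_u+\frac\varepsilon{p^2}+2^{1-u}\varepsilon^2\Big)+2\beta^u\delta.$$
This expression does not depend on $n$.

For $\eta\ne0$ the points $1-r^{u-1}\eta$, $1\le u\le g$, are distinct. Therefore
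$$\sum_{u=1}^g\Sigma_u\le\sum_{\eta\ne0}k(\eta)\|E\|_1+g\,k(0)E(1)\le\|k\|_*\|E\|_1\le2\varepsilon^2.$$
Together with $\sum_{u\le g}\beta^u\le2\beta^g$, this yields
$$\sum_{\gamma\ne0}K(\gamma)\le80\varepsilon^2+\frac{10\varepsilon}p+8\kappa.$$

*The mean.* Let $t$ be as in (4.4), so that $1\le n-t\le g'$. We repeat the derivation of (4.6) at the coefficient $0$ and take real parts. Now $\lambda_t$ is replaced by $\nu_t$, $\theta_t$ by $\theta_t/p$, and $\mu$ by $\nu_t/\lambda_{n-1}\le1/p$. Since $\|\theta_{n-1}(e^{i\theta_t/p}-1)\|_\infty\le\varepsilon^2/p$, (4.5) holds at $\gamma=0$ with
$$K(0):=10\Big(\frac{\varepsilon^2}p+\frac\varepsilon{p^2}+\frac{\varepsilon^2}{2p}\Big)+2p\beta^{g'}\delta.$$

Altogether,
$$\|K\|_*\le95\varepsilon^2+8\kappa+\frac{20\varepsilon}p+2\kappa p^22^{-\lfloor g/2\rfloor}.$$
The first two terms add up to less than $3\varepsilon/8$, and the other two tend to $0$ as $p\to\infty$. So $\|K\|_*\le\varepsilon/2$ for $p\ge p_0$. ∎

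## 5 Algorithm

Throughout this section we assume that $\mathbf w_1,\dots,\mathbf w_s$ are linearly independent over $\mathbb R$, and that
$$\rho\ge\rho_0,\qquad s\ge H^4(1+\log A),\qquad d\ge s\ell^5,\tag{5.1}$$
with $\rho_0$ sufficiently large. For $A=1$ this is (1.1). Note that $H$, $\log s$ and $\log d$ are all at most $\ell$.

### 5.1 Choice of $p$ and $\beta$

Define $\delta$ and $X$ by
$$\delta^2=\frac{48\log H}{\rho H},\qquad X=\log_2\frac\kappa\delta.$$
Let $p$ be a prime in $(X,2X]$, and let $\beta=2^{X/g}$, so that $\delta=\kappa\beta^{-g}$. For large $\rho$ we have $2\le\beta\le5$ and $0.7H\le p\le1.5H$. Moreover,
$$p\log\beta\ge2g\log\beta=\log\frac{\kappa^2}{\delta^2}=H+\log H-\log\log H-O(1).\tag{5.2}$$
Let $Q$ be the largest power of two not exceeding $\beta^{p^2}$.

### 5.2 Control of the Phases

A short preliminary stage finds the coefficients and a system dual to the frequencies. It does not find the frequencies themselves.

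**Lemma 1.** *Using $O(s^2\ell^3\log N)$ samples, with probability at least $1-1/(2\ell)$ one can compute $\tilde a_j\in\mathbb C$ and $\boldsymbol\tau_j\in\mathbb R^d$ such that, after relabeling the modes,*
$$1\le|\tilde a_j|\le A,\qquad|\tilde a_j-a_j|\le\delta/2,\qquad\mathbf w_i\cdot\boldsymbol\tau_j=\mathbf 1_{\{i=j\}}.$$

*Proof.* *Coefficients.* Let $q_0=C_0s^2\ell\log N$, with $C_0$ a large constant. Choose a prime $q\in(q_0,2q_0]$ and then $\mathbf u\in\{0,\dots,q-1\}^d$, both uniformly. A nonzero entry of $\mathbf w_i-\mathbf w_j$ has at most $\log N/\log q_0$ prime factors above $q_0$, and there are $\Omega(q_0/\log q_0)$ choices of $q$. So a given pair of the residues $h_j=\mathbf w_j\cdot\mathbf u\bmod q$ coincides with probability $O(\log N/q_0)$. All residues are therefore distinct, except with probability $1/(4\ell)$.

Sample at $l\mathbf u/q$ for $0\le l<q$. The normalized DFT equals $a_j$ at $h_j$ and $0$ elsewhere, up to Gaussian errors of variance $\sigma^2/q$. All errors are at most $\delta/4$, except with probability
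$$q\exp\big(-q\delta^2/(16\sigma^2)\big)\le q\,e^{-H^3\ell}\le e^{-\ell}.$$
The entries of modulus above $1/2$ then identify the $h_j$. Their nearest points in the annulus $1\le|a|\le A$ are the $\tilde a_j$.

*Phases at a shift.* Draw $n_0=\lceil16s\ell\rceil$ independent uniform residues $l$ modulo $q$, and let $\Phi$ be the $n_0\times s$ matrix $(e(lh_j/q))$. We use the matrix Chernoff bound [17]: if independent positive semidefinite $s\times s$ matrices have norms at most $R$ and their sum has mean $n_0I$, then the least eigenvalue of the sum is below $n_0/2$ with probability at most $s\,e^{-n_0/(8R)}$. Here $R=s$, so $\Phi^*\Phi\succeq(n_0/2)I$ except with probability $e^{-\ell}$.

For any $\mathbf x$, least squares on the $n_0$ samples at $\mathbf x+l\mathbf u/q$ now gives each $a_je(\mathbf w_j\cdot\mathbf x)$ with a Gaussian error of variance at most $2\sigma^2/n_0$. This error exceeds $1/4$ with probability at most $e^{-\rho\ell/2}$. When it does not, division by $\tilde a_j$ gives $\mathbf w_j\cdot\mathbf x$ modulo $1$ with error less than $1/4$.

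*The dual system.* Draw $d_0=4\lceil s+\ell\rceil$ independent uniform vectors $\mathbf r\in\{0,1\}^d$, and let $Z$ be the $d\times d_0$ matrix with these columns. For each $\mathbf r$ use the shifts $\mathbf x=\mathbf r/2^i$, $1\le i\le\lceil\log_2(dN+1)\rceil$. They determine the integers $\mathbf w_j\cdot\mathbf r$ bit by bit, starting with the least significant. There are $e^{O(\ell)}$ estimates in total, so all are correct except with probability $e^{-\ell}$. We now know $U=WZ$, where $W$ has rows $\mathbf w_j$.

For $\mathbf y\ne0$ we have $W^T\mathbf y\ne0$, so $\mathbf y\cdot W\mathbf r=0$ with probability at most $1/2$. Each column of $U$ therefore raises the rank with conditional probability at least $1/2$, until the rank is $s$. By Hoeffding's inequality, $U$ has rank $s$ except with probability $e^{-d_0/8}\le e^{-\ell/2}$. We take the $\boldsymbol\tau_j$ to be the columns of $ZU^T(UU^T)^{-1}$.

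The failure probabilities add up to at most $1/(2\ell)$. The number of samples is $q+O(n_0d_0\log(dN))=O(s^2\ell^3\log N)$. ∎

We can now rotate each mode as we wish, because for all real $\phi_1,\dots,\phi_s$,
$$f\Big(\mathbf x+\sum_j\phi_j\boldsymbol\tau_j\Big)=\sum_ja_j\,e(\phi_j)\,e(\mathbf w_j\cdot\mathbf x).\tag{5.3}$$

### 5.3 Prescribed Collisions

Sort the modes into classes according to the interval $[(1+p^{-2})^i,(1+p^{-2})^{i+1})$ that contains $|\tilde a_j|$. There are at most $1+2p^2\log A$ classes. Split each class into bins of $p$ modes, leaving empty slots in its last bin if necessary. By (5.1), the number $B$ of bins satisfies
$$\frac sp\le B\le\frac sp+1+2p^2\log A=\frac sp\big(1+O(1/p)\big).\tag{5.4}$$

Let mode $j$ occupy slot $\iota(j)\in\mathbb F_p$ of bin $G(j)\in\{0,\dots,B-1\}$. Let $\alpha_G\ge1$ be the left endpoint of the interval belonging to bin $G$. Given a shift $\mathbf x$, define for the modes of bin $G$
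$$v_G(\iota(j))=2\pi\,\mathbf w_j\cdot\mathbf x,\qquad b_G(\iota(j))=|\tilde a_j|/\alpha_G,$$
and put $v_G=0$ and $b_G=1$ in the empty slots.

We make the probes $(\lambda,c_G,\gamma)$ in all bins at once, with $\lambda$ and $\gamma$ common to the bins. For this we take $B$ equispaced samples $y_0,\dots,y_{B-1}$ on a line, the $l$-th at
$$\lambda\mathbf x+\sum_j\left(\frac{l\,G(j)}B-\frac{\gamma\,\iota(j)}p-\frac{\lambda\,c_{G(j)}(\iota(j))+\arg\tilde a_j}{2\pi}\right)\boldsymbol\tau_j.$$
For each $G$ we compute
$$\frac1{Bp\alpha_G}\sum_{l=0}^{B-1}e(-lG/B)\,y_l$$
and add the known terms of the empty slots. By (5.3), the result is $F_{\lambda,c_G,\gamma}(v_G)$ plus two errors. The first comes from $\tilde a_j-a_j$ and has modulus at most $\delta/2$. The second is Gaussian, with variance
$$\frac{\sigma^2}{Bp^2\alpha_G^2}\le\frac1{\rho p}.$$

In Section 4.1 the sequence of pairs $(\lambda,\gamma)$ does not depend on the data. So we can run $p^2$ steps of that method in all bins together, using at most $(p^2+7p)B$ samples.

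Call such a run *bad for $G$* if one of its Gaussian errors in bin $G$ exceeds $\delta/2$. This has probability at most
$$(p^2+7p)\,e^{-\rho p\delta^2/4}\le(p^2+7p)H^{-8.4}\le H^{-6}.\tag{5.5}$$
Given the preliminary stage, the Gaussian errors are fixed linear functions of the noise in the run. Hence these events are independent for different runs. If a run is not bad for $G$, Theorem 2 gives $2\pi\mathbf w_j\cdot\mathbf x$ modulo $2\pi$ to within $1/Q$ for every mode of $G$.

### 5.4 Correction of Bad Runs

A union bound over all runs would force a larger $\delta$ and could cancel the gain. We therefore allow bad runs and correct them with a standard concatenated code [6], decoded one bit plane at a time.

**Lemma 2.** *For large $p$ and $n\ge p^2$ there is a matrix $\Gamma\in\{0,1\}^{n'\times n}$, with $n'=n(1+O(1/p))$, such that every $D\in\{0,\dots,Q-1\}^n$ can be recovered from $\Gamma D\bmod Q$ after at most $n/p^3$ entries have been changed. Construction and decoding take time polynomial in $n$ and $\log Q$.*

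*Proof.* We first work modulo $2$. Let $\omega=\lceil\log_23n\rceil=O(n/p)$ and $n_1=\lceil n/\omega\rceil$. The outer code is a Reed–Solomon code over $\mathbb F_{2^\omega}$ of dimension $n_1$ with $2\lceil n_1/p\rceil$ check symbols.

The inner code is binary and linear, has dimension $\omega$, and corrects $\lfloor\omega/p^2\rfloor$ errors. For $\omega<p^2$ it is the identity. Otherwise Varshamov's greedy construction provides it with $\lceil\omega/p\rceil$ check bits, since $\sum_{i\le2\omega/p^2}\binom{2\omega}i<2^{\omega/p}$ for large $p$. It is built and decoded by exhaustive search in time $2^{O(\omega)}$.

Inner decoding followed by outer decoding fails only if more than $n_1/p$ blocks each contain more than $\omega/p^2$ errors. So the concatenated code corrects $n/p^3$ errors, and it has the stated length. Let $\Gamma$ be its encoding matrix on $n$ message bits.

For general $Q$, decode modulo $2$ to find $D\bmod2$. Subtract $\Gamma(D\bmod2)$, halve all entries, rounding down, and repeat. The set of wrong entries never grows. ∎

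### 5.5 Description of the Algorithm

We use partial unwrapping as in [3, 4]. Split the coordinates into $n=\lceil d/d_1\rceil$ blocks of size at most
$$d_1=\lceil p\log Q/\log N\rceil\le3p^3.$$
Add $\lfloor N/2\rfloor$ to each entry of $\mathbf w_j$ and read each block as an integer in base $N$. This gives
$$V_j=J\mathbf w_j+\mathbf o\in\{0,\dots,N^{d_1}-1\}^n,$$
where the integer matrix $J$ and the vector $\mathbf o$ are known. Write
$$V_j=\sum_{k<P}Q^kD_{j,k},\qquad D_{j,k}\in\{0,\dots,Q-1\}^n,\qquad P=\lceil d_1\log N/\log Q\rceil.$$

Let $\Gamma_i$ be a row of the matrix in Lemma 2, and let $\mathbf x_{k,i}=(\Gamma_iJ)^T/Q^{k+1}$. Then
$$\mathbf w_j\cdot\mathbf x_{k,i}\equiv\frac{\Gamma_iD_{j,k}}Q+\frac{\Gamma_i\big(\sum_{k'<k}Q^{k'}D_{j,k'}-\mathbf o\big)}{Q^{k+1}}\pmod1.\tag{5.6}$$
The last term is known once the lower digits are known.

> **Algorithm 1.**
>
> 1. Compute $\tilde a_j$ and $\boldsymbol\tau_j$ by Lemma 1. Stop if this does not produce $s$ modes and a matrix $U$ of rank $s$. Form the bins.
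> 2. For $k=0,\dots,P-1$:
>    - For $i=1,\dots,n'$, make the run of Section 5.3 with shift $\mathbf x_{k,i}$. For each $j$, subtract the known term in (5.6) and round, to estimate $\Gamma_iD_{j,k}\bmod Q$.
>    - For each $j$, decode $D_{j,k}$ by Lemma 2.
> 3. Convert each $V_j$ back to $\mathbf w_j$ and return the pairs $(\mathbf w_j,\tilde a_j)$.

### 5.6 Runtime and Sampling Complexity

**Theorem 3.** *There are absolute constants $\rho_0$ and $C$ such that the following holds under (5.1). Let $f$ have linearly independent frequencies and coefficients with $1\le|a_j|\le A$. With probability at least $1-1/\ell$, Algorithm 1 returns every frequency exactly and every coefficient with error at most $\sigma/\sqrt s$. It takes at most*
$$\frac{sd\log N}{\log\rho+\log\log\rho-\log\log\log\rho-C}$$
*samples, and its runtime is polynomial in $d$ and $\log N$.*

*Proof.* *Correctness.* Condition on the success of Lemma 1. The coefficient errors are at most $\delta/2\le\rho^{-1/2}=\sigma/\sqrt s$. By (5.1),
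$$\frac n{p^3}\ge\frac d{3p^6}\ge\frac{\ell^3}{35},$$
so Lemma 2 applies, with $n'\le2n$.

Fix a bin and a digit $k$, and let $t=\lceil n/p^3\rceil$. By (5.5) and independence, at least $t$ of the $n'$ runs are bad for this bin with probability at most
$$\binom{n'}tH^{-6t}\le(6p^3H^{-6})^t\le e^{-\ell^3/35}.$$
There are $BP\le e^{2\ell}$ such pairs. So, except with probability $1/(2\ell)$, each pair has at most $n/p^3$ bad runs.

On this event we use induction on $k$. If the lower digits are correct, a run that is not bad gives $\Gamma_iD_{j,k}/Q$ modulo $1$ to within $1/(2\pi Q)$, and the rounding is exact. Lemma 2 then recovers $D_{j,k}$.

*Samples.* Since $d_1\log N/\log Q\ge p$ and $d\ge pd_1$, we have
$$n'P\le\big(1+O(1/p)\big)\frac L{\log Q}.$$
Also $\log Q\ge p^2\log\beta-\log2$. By (5.4), Step 2 takes at most
$$n'P\,(p^2+7p)\,B\le\big(1+O(1/p)\big)\frac{sL}{p\log\beta}$$
samples. Step 1 takes $O(s^2\ell^3\log N)=O(sL/p^2)$ samples, which the error term absorbs. Because $\log\beta$ is bounded, the total is at most $sL/(p\log\beta-O(1))$. Now apply (5.2).

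*Runtime.* The parameters $s$, $p$ and $\ell$ are at most $d$. Every step is a DFT, a linear algebra computation, an update (4.3)–(4.4) or a decoding from Lemma 2, of size polynomial in $d$ and $\log N$. ∎

**Corollary 2.** *Assume (1.1). Let $R_{\rm ad}$ and $R_{\rm na}$ be the largest rates of adaptive and nonadaptive algorithms that recover all frequencies of a random signal with probability at least $1/2$. Then (1.2) holds. In particular, as $\rho\to\infty$ subject to (1.1),*
$$R_{\rm ad}=\log\rho+(1+o(1))\log\log\rho\qquad\text{and}\qquad R_{\rm ad}-R_{\rm na}\ge(1-o(1))\log\log\rho.$$

*Proof.* A subspace of dimension $i$ contains at most $N^i$ points of the frequency box. So the frequencies of a random signal are linearly dependent with probability at most $\sum_{i<s}N^{i-d}\le2^{s-d}$. The lower bound on $R_{\rm ad}$ now follows from Theorem 3 with $A=1$. The two upper bounds follow from Corollary 1. ∎

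## 6 Conclusion

For random signals in the regime (1.1), the best adaptive algorithm collects $\log\rho+(1+o(1))\log\log\rho$ nats per sample, and no nonadaptive algorithm obtains the second term. The rate is reached by placing on the order of $\log\rho$ modes in each bin and enlarging the shift after each Fourier coefficient of the bin is read.

The result is asymptotic. With our constants the gain over nonadaptive sampling appears only at astronomically large $\rho$, and we claim no improvement on the runtime of [4]. The bounds in (1.2) still differ by $\log\log\log\rho+O(1)$, where the first term comes from truncating the Gaussian noise in (5.5). We also do not know whether any gain survives when $d\log N$ is much smaller than $s$, since the phases can then no longer be set independently.
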